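\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[round]{natbib}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Prob}{P}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\Eo}{\E_\oplus}
\newcommand{\M}{\mathcal{M}}
\renewcommand{\hat}{\widehat}

\begin{document}

\title{Geodesic Causal Inference without Empirical Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Doubly robust estimators correct for confounding when one of two working models is right. Kurisu, Zhou, Otsu and M\"uller extended them to outcomes in geodesic metric spaces and obtained rates of convergence through entropy bounds, a maximal inequality and peeling. We give an elementary proof of a stronger result. The law of iterated Fr\'echet means, which is a hypothesis of their theorem, turns out to force an exact bias--variance identity. The theorem then follows from a second-moment calculation and the triangle inequality. With or without cross-fitting, the error is of order $n^{-1/2}$ plus the errors of the two nuisance estimators, and no entropy or growth condition is needed.
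\end{abstract}

\maketitle

\section{Introduction}

Treatment effects in observational studies are commonly estimated by combining a propensity score model with an outcome regression, following \citet{RRZ94}. When the outcomes are networks, covariance matrices or distributions, the averages and differences in this construction need geometric substitutes. \citet{KZOM24}, henceforth KZOM, use Fr\'echet means and geodesics. They define the \emph{geodesic average treatment effect} (GATE) as the geodesic between the mean potential outcomes and estimate its two endpoints. Their main result, Theorem~4.2, bounds the error at each endpoint by
\begin{equation}\label{eq:old}
O_{\Prob}\Big(n^{-\frac{1}{2(\beta-1+\vartheta)}}+(\varrho_n+r_n)^{\frac{1-\epsilon}{\beta-1}}\Big)\quad\text{for every }\epsilon\in(0,1).
\end{equation}
Here $\varrho_n$ and $r_n$ are the rates of the nuisance estimators, $\vartheta\in(0,1)$ is an entropy exponent, and $\beta>1$ describes the growth of the objective function. The proof belongs to the theory of M-estimation \citep{PM19,VW23}. It establishes consistency by uniform convergence, bounds the bracketing numbers of a class indexed by the parameter and both nuisance functions, applies a maximal inequality, and sums over shells.

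More direct arguments are known when the geometry is specified in advance. \citet{LKW23} treat univariate distributions through their quantile functions. Closest to the present work, \citet{BLWX25} assume an isometry onto a closed convex subset of a Hilbert space, deduce a law of iterated means, and carry out doubly robust estimation in that space; see also \citet{KOO25} for random sets. Under upper curvature bounds, Fr\'echet means are Lipschitz in the data and admit risk bounds free of entropy \citep{St03,Sc26}. KZOM assume neither an embedding nor a curvature bound.

Here we show that the structure needed for a direct argument already follows from their hypotheses. KZOM assume the law of iterated Fr\'echet means and use it only for identification. Applied to a random object contaminated by a point mass, this law yields
\begin{equation}\label{eq:bv}
\E[d^2(a,V)]=d^2(a,\Eo[V])+\E[d^2(\Eo[V],V)]
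\end{equation}
for every point $a$ and random object $V$ with Fr\'echet mean $\Eo[V]$. It follows that a sample mean has mean squared error of order $1/n$, and that perturbing the data moves it by at most the average perturbation. The second fact is deterministic, so it does not matter how the nuisance estimators depend on the sample. We obtain the rate $n^{-1/2}+\varrho_n+r_n$, which improves both terms of \eqref{eq:old}. The only analytic tool is the fundamental theorem of calculus for Lipschitz functions.

The step we contribute is the derivation of \eqref{eq:bv} from the iterated law. The underlying device, recovering an expected loss from its first-order conditions along a family of mixtures, is familiar from characterizations of the losses minimized by a Euclidean mean \citep{Sa71,BGW05}. In a related spirit, \citet{CF13} show that abstract convex combinations compatible with a metric come from a Banach space. The calculations that follow \eqref{eq:bv} are the usual ones for kernels of negative type \citep{Sc38}. The identification argument and the bound on perturbed pseudo-outcomes are due to KZOM and are proved again here.

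Sections~\ref{sec:pre} and~\ref{sec:dr} describe the setting and the estimators. Section~\ref{sec:rate} states the results and settles the reading of two quantifiers in KZOM's hypotheses. Section~\ref{sec:disc} discusses scope, and the appendices contain the proofs. Assumptions carry the same numbers as their counterparts in KZOM.

\section{Random objects and treatment effects}\label{sec:pre}

\subsection{Preliminaries on geodesics and Fr\'echet means}
Let $(\M,d)$ be a complete, totally bounded, uniquely geodesic metric space with diameter $D$. The geodesic $\gamma_{a,y}:[0,1]\to\M$ runs from $a$ to $y$ and satisfies $d(\gamma_{a,y}(s),\gamma_{a,y}(s'))=|s-s'|\,d(a,y)$.

For $\kappa>1$, KZOM define $\gamma_{a,y}(\kappa)$ by continuing the geodesic at constant speed, with $\gamma_{a,a}(\kappa)=a$. If the continuation ends at a boundary point $\zeta$, they set instead
\[
\gamma_{a,y}(\kappa)=\gamma_{a,\zeta}\big(1-(1-q)^\kappa\big),\qquad q=d(a,y)/d(a,\zeta).
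\]
Under either rule,
\begin{equation}\label{eq:speed}
d\big(\gamma_{a,y}(\kappa),\gamma_{a,y}(\kappa')\big)\le D\,|\kappa-\kappa'|,\qquad \kappa,\kappa'\ge1.
\end{equation}
Indeed, the second curve is constant if $q=1$, and otherwise has speed $d(a,\zeta)(1-q)^\kappa\log\frac1{1-q}$, which is at most $D$ because $x\log(1/x)\le1$ on $(0,1]$.

The Fr\'echet mean of a random object $V\in\M$ with law $F$ is
\[
\Eo[V]=b(F)=\argmin_{\nu\in\M}\int d^2(\nu,z)\,dF(z).
\]
As in KZOM, use of this notation presupposes a unique minimizer. Conditional means $\Eo[V|X]$ are means of conditional laws. We write $\delta_z$ for a point mass and $b(z_1,\dots,z_n)$ for the sample mean $b(n^{-1}\sum_i\delta_{z_i})$.

\subsection{The target of estimation}
The data $(Y_i,T_i,X_i)$, $i=1,\dots,n$, are independent copies of $(Y,T,X)$. The treatment $T$ is binary, the covariates $X$ lie in a compact Euclidean set $\mathcal X$, and $Y=Y(T)$ for potential outcomes $Y(0),Y(1)\in\M$. Put
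\[
p(x)=\Prob(T=1|X=x),\qquad m_t(x)=\Eo[Y(t)|X=x],\qquad \Theta_t=\Eo[Y(t)].
\]
The GATE is $\gamma_{\Theta_0,\Theta_1}$. From now on $t\in\{0,1\}$ is fixed.

\section{Doubly robust estimation}\label{sec:dr}

\subsection{Identification}
We impose the usual conditions of overlap and unconfoundedness.

\begin{assumption}\label{as:causal}
\textup{(i)} For some $\eta_0\in(0,1/2)$, the function $p$ takes values in $[\eta_0,1-\eta_0]$.
\textup{(ii)} Given $X$, the treatment $T$ is independent of $(Y(0),Y(1))$.
\end{assumption}

Let $e:\mathcal X\to[\eta_0,1-\eta_0]$ and $\mu_t:\mathcal X\to\M$ be working models for $p$ and $m_t$. They determine a weight and a pseudo-outcome,
\[
W(e)=\frac{tT}{e(X)}+\frac{(1-t)(1-T)}{1-e(X)},\qquad Z(e,\mu_t)=\gamma_{\mu_t(X),Y}\big(W(e)\big).
\]

\begin{assumption}\label{as:mean}\quad
\begin{itemize}
\item[(i)] Every random object $V\in\M$ and random vector $B$ satisfy $\Eo[V]=\Eo[\Eo[V|B]]$.
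\item[(ii)] For almost every $x$, the identity $\Eo[\gamma_{a,V}(U)]=\gamma_{a,\Eo[V]}(\E[U])$ holds when $a=\mu_t(x)$ and $(V,U)$ has the conditional law of $(Y(t),W(e))$ given $X=x$.
\end{itemize}
\end{assumption}

Part (i) is KZOM's law of iterated means; we condition only on $X$ or on a variable with finitely many values. Part (ii) is weaker than their version, which requires the identity for all $a$ and all independent $V$ and $U$. The pairs in (ii) are independent by Assumption~\ref{as:causal}(ii).

\begin{proposition}\label{pr:id}
Under Assumptions~\ref{as:causal} and~\ref{as:mean}, if $e=p$ or $\mu_t=m_t$, then $\Eo[Z(e,\mu_t)]=\Theta_t$.
\end{proposition}

\subsection{Estimators}
Write $W_i(\cdot)$ and $Z_i(\cdot,\cdot)$ for the weight and pseudo-outcome of unit $i$. Given fitted models $\hat e$ and $\hat\mu_t$, the doubly robust estimator is
\[
\hat\Theta_t^{(\mathrm{DR})}=b\big(Z_1(\hat e,\hat\mu_t),\dots,Z_n(\hat e,\hat\mu_t)\big).
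\]
For cross-fitting, split the units into a fixed number $K$ of folds $S_k$ of sizes $n_k\geq1$, and fit $\hat e_k$ and $\hat\mu_{t,k}$ outside $S_k$. Let $\hat\Theta_{t,k}$ be the sample mean of $Z_i(\hat e_k,\hat\mu_{t,k})$, $i\in S_k$. The cross-fitting estimator is
\[
\hat\Theta_t^{(\mathrm{CF})}=b\Big(\sum_{k=1}^K\frac{n_k}{n}\,\delta_{\hat\Theta_{t,k}}\Big).
\]

\section{Consistency and convergence rates}\label{sec:rate}

The analysis rests on the following two consequences of the iterated law.

\begin{proposition}\label{pr:bv}
Under Assumption~\ref{as:mean}\textup{(i)}, identity \eqref{eq:bv} holds for every $a\in\M$ and every random object $V\in\M$.
\end{proposition}

\begin{proposition}\label{pr:mean}
Under Assumption~\ref{as:mean}\textup{(i)}, sample means have the following properties.
\begin{itemize}
\item[(i)] For arbitrary points $z_i,z_i'\in\M$,
\[
d\big(b(z_1,\dots,z_n),b(z_1',\dots,z_n')\big)\le\frac1n\sum_{i=1}^n d(z_i,z_i').
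\]
\item[(ii)] For i.i.d.\ random objects $V_1,\dots,V_n$ with Fr\'echet mean $\theta$,
\[
\E\big[d^2(b(V_1,\dots,V_n),\theta)\big]=\frac1n\E[d^2(V_1,\theta)].
\]
\end{itemize}
\end{proposition}

To apply these to the estimated pseudo-outcomes, we use two further conditions of KZOM.

\begin{assumption}\label{as:nuis}
For sequences $\varrho_n,r_n\to0$,
\[
\sup_{x\in\mathcal X}|\hat e(x)-e(x)|=O_{\Prob}(\varrho_n),\qquad \sup_{x\in\mathcal X}d(\hat\mu_t(x),\mu_t(x))=O_{\Prob}(r_n).
\]
\end{assumption}

\begin{assumption}\label{as:lip}
There is a constant $C_0$ such that $d(\gamma_{a,y}(\kappa),\gamma_{a',y}(\kappa))\le C_0\,d(a,a')$ for all $a,a',y\in\M$ and $\kappa\in[1/(1-\eta_0),1/\eta_0]$.
\end{assumption}

We may take $C_0\ge1$. The main result gives consistency and the rate at once.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:causal}, \ref{as:mean} and~\ref{as:lip} hold, and let $e=p$ or $\mu_t=m_t$.
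\begin{itemize}
\item[(i)] If $(\hat e,\hat\mu_t)$ satisfies Assumption~\ref{as:nuis}, then
\[
d\big(\hat\Theta_t^{(\mathrm{DR})},\Eo[Y(t)]\big)=O_{\Prob}(n^{-1/2}+\varrho_n+r_n).
\]
\item[(ii)] If each $(\hat e_k,\hat\mu_{t,k})$ satisfies Assumption~\ref{as:nuis}, the same bound holds for $\hat\Theta_t^{(\mathrm{CF})}$.
\end{itemize}
\end{theorem}

Every hypothesis above is implied by those of KZOM's consistency result, their Theorem~4.1. We do not need their separation condition (Assumption~4.3(i)), their entropy and growth conditions (Assumption~4.4), or their restriction on fold sizes.

It remains to compare the exponents with those in \eqref{eq:old}. Put $Q(\nu;\tilde e,\tilde\mu)=\E[d^2(\nu,Z(\tilde e,\tilde\mu))]$. The exponent $\beta$ comes from KZOM's Assumption~4.4(ii). For positive constants $C,C_1,\eta$, it requires
\begin{equation}\label{eq:growth}
Q(\nu;\tilde e,\tilde\mu)-Q(\Theta_t;\tilde e,\tilde\mu)\ge C\,d(\nu,\Theta_t)^\beta-C_1\eta_1^{\frac{\beta}{2(\beta-1)}}d(\nu,\Theta_t)^{\beta/2}
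\end{equation}
whenever $d(\nu,\Theta_t)<\eta$ and $(\tilde e,\tilde\mu)$ is uniformly within $\eta_1$ of $(e,\mu_t)$. Their proof applies \eqref{eq:growth} with $\eta_1\to0$ and the other constants fixed.

\begin{corollary}[KZOM, Theorem 4.2]\label{co:old}
In the setting of Theorem~\ref{th:main}, suppose that \eqref{eq:growth} holds for arbitrarily small $\eta_1>0$, or just that $\beta\ge2$. Then both estimators attain the rate \eqref{eq:old} for all $\vartheta,\epsilon\in(0,1)$.
\end{corollary}

\begin{remark}[Two quantifiers]
Two of KZOM's hypotheses need care if read to the letter. Neither affects Theorem~\ref{th:main}.

First, their Assumption~3.2(ii), with $U$ unrestricted, forces a bounded space to be a single point. Take $V\equiv y$, and let $U$ equal $1/u$ with probability $u$ and $0$ otherwise. The right side of the identity is $y$, while by \eqref{eq:two} the left side is within $uD$ of $a$. Letting $u\to0$ gives $y=a$. This is why we assume only the instances needed for identification.

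Second, \eqref{eq:growth} is printed with a single fixed $\eta_1$. Corollary~\ref{co:old} covers that reading when $\beta\ge2$. When $\beta<2$ it imposes no restriction: since $Q$ is $2D$-Lipschitz in $\nu$, it holds with $C=\eta=1$ and $C_1$ large. The rate \eqref{eq:old} can then fail under our Assumption~\ref{as:mean}. Let $\M=[-1,1]$, let $\mathcal X$ be a point, let the potential outcomes be fair signs independent of $T$, and take $\hat e=e=p=1/2$ and $\hat\mu_t=\mu_t=0$. Assumption~\ref{as:mean} holds, as do the entropy conditions for every $\vartheta$. So does Assumption~\ref{as:lip}, because $\gamma_{a,y}(\kappa)=1-(1-y)^\kappa(1-a)^{1-\kappa}$ is $(\kappa-1)$-Lipschitz in $a<y$ and tends to $y$ as $a\to y$, and symmetrically for $a>y$. Yet $\hat\Theta_1^{(\mathrm{DR})}=n^{-1}\sum_iT_iY_i$ has exact order $n^{-1/2}$, whereas \eqref{eq:old} with $\vartheta<2-\beta$ and $\varrho_n=r_n=2^{-n}$ is $o_{\Prob}(n^{-1/2})$.
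\end{remark}

\section{Discussion}\label{sec:disc}

The proof also shows which spaces the theorem concerns. By \citet{Sc38}, a separable metric space embeds isometrically in a Hilbert space if and only if $\sum_{i,j}c_ic_jd^2(z_i,z_j)\le0$ for all finite families with $\sum_ic_i=0$. Identity \eqref{eq:energy} gives this inequality. Since $\M$ is geodesic, Assumption~\ref{as:mean}(i) therefore makes it isometric to a convex subset of a Hilbert space. This agrees with the four examples for which KZOM assert their Assumption~3.2: graph Laplacians, positive-definite matrices with flat metrics, functional data and univariate distributions.

Their fifth example, the positive orthant of a sphere of dimension at least two, violates Assumption~\ref{as:mean}(i). If $V$ is uniform on two coordinate vectors and $a$ is a third, \eqref{eq:bv} would read $\pi^2/4=\pi^2/4+\pi^2/16$. The verification in their Proposition~B.5 treats only a rotation-invariant model, and it does not claim Assumption~3.2(ii).

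In a curved space one may instead postulate the conclusion of Proposition~\ref{pr:id}. This is a different statement from KZOM's theorem, and we do not treat it for arbitrary metric spaces. Our proof of Theorem~\ref{th:main}(i) then needs only the two parts of Proposition~\ref{pr:mean}, as upper bounds with constant factors. Such bounds hold in Hadamard spaces and in closed convex subsets of complete $\mathrm{CAT}(1)$ spaces with circumradius below $\pi/2$; see \citet{St03} and \citet[Theorems~3.1, 4.3 and~A.12]{Sc26}. Given identification and Assumptions~\ref{as:nuis} and~\ref{as:lip}, the same rate thus holds for $\hat\Theta_t^{(\mathrm{DR})}$ in these spaces, which include finite-dimensional spherical orthants.

\appendix

\section{Proof for Section 3}

\begin{proof}[Proof of Proposition~\ref{pr:id}]
Since $W(e)=0$ unless $T=t$, we have $Z(e,\mu_t)=\gamma_{\mu_t(X),Y(t)}(W(e))$. Assumption~\ref{as:mean}(ii) gives
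\[
\Eo[Z(e,\mu_t)|X]=\gamma_{\mu_t(X),m_t(X)}\big(\E[W(e)|X]\big).
\]
If $e=p$, the argument on the right is $1$. If $\mu_t=m_t$, the geodesic is constant. Either way the right side is $m_t(X)$. Two applications of Assumption~\ref{as:mean}(i) give $\Eo[Z(e,\mu_t)]=\Eo[m_t(X)]=\Theta_t$.
\end{proof}

\section{Proofs for Section 4}

\begin{proof}[Proof of Proposition~\ref{pr:bv}]
Put $\theta=\Eo[V]$, $L=d(\theta,a)$ and $\gamma=\gamma_{\theta,a}$. For $u\in(0,1)$ and $\nu\in\M$,
\[
(1-u)d^2(\nu,\theta)+u\,d^2(\nu,a)\ge u(1-u)\{d(\nu,\theta)+d(\nu,a)\}^2\ge u(1-u)L^2,
\]
with equality throughout at $\nu=\gamma(u)$. Hence
\begin{equation}\label{eq:two}
b\big((1-u)\delta_\theta+u\delta_a\big)=\gamma(u).
\end{equation}

Toss a coin independent of $V$, and with probability $u$ replace $V$ by $a$. Given the coin, the resulting object has mean $\theta$ or $a$. By Assumption~\ref{as:mean}(i) and \eqref{eq:two}, its unconditional mean is $\gamma(u)$. Restrict its Fr\'echet objective to $\gamma$ and write $f(s)=\E[d^2(\gamma(s),V)]$. We find that
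\[
s\longmapsto(1-u)f(s)+u(1-s)^2L^2
\]
is minimized over $[0,1]$ at $s=u$. Therefore $f'(u)=2uL^2$ at every $u\in(0,1)$ where $f$ is differentiable. The function $f$ is $2DL$-Lipschitz, so it is differentiable almost everywhere and
\[
f(1)-f(0)=\int_0^12uL^2\,du=L^2.
\]
This is \eqref{eq:bv}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:mean}]
Let $v(F)=\int d^2(b(F),z)\,dF(z)$. For any laws $F$ and $G$, applying \eqref{eq:bv} in each variable gives
\[
\iint d^2(z,z')\,dF(z)\,dG(z')=d^2(b(F),b(G))+v(F)+v(G).
\]
Define the bilinear form $\langle\sigma,\tau\rangle=-\frac12\iint d^2(z,z')\,d\sigma(z)\,d\tau(z')$ on finite signed measures. When $\langle F-G,F-G\rangle$ is expanded, the variances cancel and leave
\begin{equation}\label{eq:energy}
d^2(b(F),b(G))=\langle F-G,F-G\rangle.
\end{equation}

(i) Replacing one point $z_i$ by $z_i'$ changes the empirical law by $(\delta_{z_i'}-\delta_{z_i})/n$. By \eqref{eq:energy}, the mean moves by exactly $d(z_i,z_i')/n$. Replace the points one at a time and use the triangle inequality.

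(ii) Let $F$ be the law of $V_1$ and put $\sigma_i=\delta_{V_i}-F$. By \eqref{eq:energy},
\[
d^2(b(V_1,\dots,V_n),\theta)=\frac1{n^2}\sum_{i,j}\langle\sigma_i,\sigma_j\rangle,\qquad \langle\sigma_i,\sigma_i\rangle=d^2(V_i,\theta).
\]
The terms with $i\ne j$ have expectation zero by independence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $\hat\Theta$ be either estimator, and let $\hat Z_i$ be the estimated pseudo-outcome it uses for unit $i$. Then $\hat\Theta=b(\hat Z_1,\dots,\hat Z_n)$. In case (i) this is the definition. In case (ii), hold the data and folds fixed, draw an index $I$ uniformly, and apply Assumption~\ref{as:mean}(i) to $\hat Z_I$, conditioning on the fold that contains $I$.

Put $Z_i=Z_i(e,\mu_t)$. Proposition~\ref{pr:mean}(i) gives
\begin{equation}\label{eq:split}
d(\hat\Theta,\Theta_t)\le d\big(b(Z_1,\dots,Z_n),\Theta_t\big)+\frac1n\sum_{i=1}^nd(\hat Z_i,Z_i).
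\end{equation}
By Propositions~\ref{pr:id} and~\ref{pr:mean}(ii), the first term has second moment at most $D^2/n$, so it is $O_{\Prob}(n^{-1/2})$.

For the second term, let $\Delta_e$ and $\Delta_\mu$ be the suprema in Assumption~\ref{as:nuis}, maximized over the folds in case (ii). Work on the event $\{\Delta_e\le\eta_0/2\}$, whose probability tends to one. Write $Z_i=\gamma_{a,Y_i}(\kappa)$ and $\hat Z_i=\gamma_{\hat a,Y_i}(\hat\kappa)$, where $a=\mu_t(X_i)$, $\kappa=W_i(e)$, and $\hat a,\hat\kappa$ are their fitted versions. If $T_i\ne t$, both weights vanish and $d(\hat Z_i,Z_i)=d(\hat a,a)\le\Delta_\mu$. If $T_i=t$, then $\kappa\in[1/(1-\eta_0),1/\eta_0]$, $\hat\kappa\ge1$ and $|\hat\kappa-\kappa|\le2\Delta_e/\eta_0^2$. Passing through $\gamma_{\hat a,Y_i}(\kappa)$ and using \eqref{eq:speed} and Assumption~\ref{as:lip}, we get
\[
d(\hat Z_i,Z_i)\le 2D\eta_0^{-2}\Delta_e+C_0\Delta_\mu.
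\]
As $C_0\ge1$, this bound holds for every $i$. The second term of \eqref{eq:split} is therefore $O_{\Prob}(\varrho_n+r_n)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:old}]
We may assume that $\M$ has more than one point. Suppose that \eqref{eq:growth} holds for arbitrarily small $\eta_1$, and take $(\tilde e,\tilde\mu)=(e,\mu_t)$. By Propositions~\ref{pr:id} and~\ref{pr:bv}, its left side equals $d^2(\nu,\Theta_t)$. Letting $\eta_1\to0$ gives $d^2(\nu,\Theta_t)\ge C\,d(\nu,\Theta_t)^\beta$, and letting $\nu\to\Theta_t$ along a geodesic forces $\beta\ge2$. So $\beta\ge2$ under either hypothesis. Then
\[
\frac1{2(\beta-1+\vartheta)}<\frac12\qquad\text{and}\qquad\frac{1-\epsilon}{\beta-1}<1,
\]
and Theorem~\ref{th:main} implies \eqref{eq:old}.
\end{proof}

\end{document}
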